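# A Doubling-Window Proof of the Exact Statistical Structure of a Bit-Serial Learner

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Brain-CA Estimator learns the bias θ of an i.i.d. Bernoulli stream in one randomized register. Felix's central theorem states that, from the initial state and with unrestricted register growth, the expected estimate is a linear shrinkage of θ lying between Bayes–Laplace and Jeffreys at every observation count. The original argument uses a depth-by-depth moment induction, five million machine-checked inequalities, and a numerically supported tail bound. This paper gives a short proof by hand. The register counts the ones in a window of past observations whose size doubles independently of the data. Linearity follows by averaging over the window, and the Jeffreys bound is Jensen's inequality for its size. The same window gives the binomial stationary law at finite width.**

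An appendix corrects the accompanying convergence rate. For the uncapped learner, the shrinkage coefficient $a_t$ does not satisfy $t(1-a_t)\to1/\ln2$: an oscillation of relative size below $10^{-5}$ persists.

## I. Introduction

A learner with a few bits of memory can store neither its observations nor their exact number. One would still like to know how closely it imitates an estimator that has both. After $t$ observations containing $S$ ones, the Jeffreys and Bayes–Laplace estimates are $(S+\frac12)/(t+1)$ and $(S+1)/(t+2)$. Their expectations have the form $a\theta+(1-a)/2$, with $a=t/(t+1)$ and $a=t/(t+2)$ respectively.

This paper concerns the theorem of Felix [2] that places the Brain-CA Estimator between these two rules. The hard part there is the Jeffreys bound. It is checked in rational arithmetic for $t\le50$ and in floating point up to $5\times10^6$, and the remaining range rests on a numerically supported estimate. A computer-free proof is posed as an open problem [2, Supp., Theorem 26]. We know of no subsequent proof.

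The learner combines two classical devices. At fixed width it is a lazy version of Samaniego's finite-memory estimator [8], whose binomial stationary law is well known [1], [4]. Ryabko [7] calls that chain the *imaginary sliding window* and analyzes it by overwriting randomly chosen boxes. During growth, the number of payload bits is a Morris counter [3], [5]. We take the boxes from Ryabko and the identity $\mathrm E[2^m]=t+1$ from the analysis of the Morris counter. Our step is to join them by a doubling rule under which every stored bit remains a copy of an observation. All facts needed about either device are proved below.

**Contributions.**

1) *Window representation.* One construction describes both growth and tracking. It gives linear shrinkage with no moment recursion (Secs. III and IV-B).
2) *Jeffreys bound (primary result).* One application of Jensen's inequality replaces the computer-assisted argument, for every $t$ (Sec. IV-C).
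3) *Corrected rate.* The limit asserted in [2, Supp., Theorem 19] does not exist. The Appendix proves the asymptotic formula that holds in its place. The main proof does not use it.

## II. The Brain-CA Estimator

### A. State Representation

The state is a positive integer $s$ with binary expansion $1b_1\ldots b_m$. Write $s=n+j$, where $n=2^m$ and $0\le j<n$. We call $n$ the *size*. The estimate is

$$p=\frac{j+\frac12}{n}. \tag{1}$$

A register of width $b$ caps the size at $N=2^{b-1}$. We write $N=\infty$ for the uncapped learner. The initial state $s=1$ has $(n,j)=(1,0)$. A subscript $t$ denotes the value after $t$ observations.

### B. Update Algorithm

On receiving $x\in\{0,1\}$, the learner compares $b_1,\ldots,b_m$, in order, with fresh independent fair bits. If the first mismatch is at position $i$, it predicts $y=b_i$. A correct prediction leaves $s$ alone. A wrong one adds $1$ when $x=1$ and subtracts $1$ when $x=0$. If there is no mismatch, a *fall-through*, then $s$ becomes $2s+x$ when $n<N$ and is unchanged when $n=N$.

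The first mismatch is at $i$ with probability $2^{-i}$, and $\sum_i b_i2^{-i}=j/n$. The rule is therefore the one in Table I.

**TABLE I.** One update from $(n,j)$ on observation $x$.

| Event | Probability | New $(n,j)$ |
|---|---|---|
| Predict 1 | $j/n$ | $(n,\ j-1+x)$ |
| Predict 0 | $(n-1-j)/n$ | $(n,\ j+x)$ |
| Fall-through | $1/n$ | $(2n,\ 2j+x)$ if $n<N$; otherwise $(n,j)$ |

## III. The Doubling Window

A *window of size $n$* is a row of $n$ boxes. The first $n-1$ hold a binary word $w$, and the last is blank. Let $j$ be the number of ones in $w$.

**Algorithm 1** Window update on observation $x$

> Pick one of the $n$ boxes uniformly, using fresh randomness.
>
> **If** it holds a bit, overwrite that bit with $x$.
>
> **If** it is blank and $n<N$, pass to the window of size $2n$ with word $w\,w\,x$.
>
> **If** it is blank and $n=N$, do nothing.

The window has $j$ ones, $n-1-j$ zeros, and one blank. Picking a box of each kind has exactly the probability and effect listed in the corresponding row of Table I. Hence the window's process $(n_t,j_t)$ has the same law as the learner's, and we may work with the window.

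Algorithm 1 never reads the value of a bit. The positions picked determine the sizes, and they are independent of the observations. Moreover, bits are only written or copied. Starting from the empty word, this gives the *copy property*:

> Once the picks are fixed, each nonblank box at time $t$ holds an observation $x_i$ with a fixed index $i\le t$.

Several boxes may hold the same observation. This makes their contents dependent but does not affect their expectations.

## IV. Analytical Foundations: The Proof

**Theorem 1 (Exact statistical structure).** *Let $x_1,x_2,\ldots$ be i.i.d. Bernoulli$(\theta)$, with $0\le\theta\le1$, independent of the learner's random bits.*

*(a) Tracking. If $N<\infty$, the chain converges from every state to its unique stationary law $\pi$, under which $n=N$ and $j\sim\mathrm{Binomial}(N-1,\theta)$.*

*(b) Linearity. Starting from $s=1$, with or without a cap, for every $t\ge0$,*

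$$\mathrm E_\theta[p_t]=a_t\theta+\frac{1-a_t}{2},\qquad a_t=1-\mathrm E\!\left[\frac1{n_t}\right], \tag{2}$$

*and $a_t$ does not depend on $\theta$.*

*(c) Sandwich. Starting from $s=1$ with $N=\infty$, for every $t\ge0$,*

$$\frac{t}{t+2}\le a_t\le\frac{t}{t+1}. \tag{3}$$

*The left inequality is strict for $t\ge1$ and the right for $t\ge2$. The sequence $a_t$ increases strictly to $1$.*

The uncapped setting of (c) is that of [2, Supp., Apps. C–E]. Section IV-D shows that it is necessary.

### A. Exact Tracking Law

We use Ryabko's renewal argument [7]. At each step, each existing box is picked with probability at least $1/N$. So, with probability tending to $1$, by time $t$ the size has reached $N$ and every nonblank box has since been overwritten.

Fix any picks for which this has happened. At size $N$ an observation is written to at most one box, so the boxes hold $N-1$ observations with distinct indices. Their sum is $\mathrm{Binomial}(N-1,\theta)$. Thus the finite chain converges to $\pi$ from every state, which makes $\pi$ its unique stationary law. This proves (a). ∎

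With $\varepsilon=1/N$, equation (1) and Table I now give the mean, variance, and drift:

$$\mathrm E_\pi[p]=\theta-\tfrac{\varepsilon}{2}(2\theta-1),\qquad \mathrm{Var}_\pi[p]=\varepsilon(1-\varepsilon)\theta(1-\theta),$$

$$\mathrm E[p_{t+1}-p_t\mid n_t=N,\ j_t]=\frac{(N-1)\theta-j_t}{N^2}=\varepsilon\,(\mathrm E_\pi[p]-p_t).$$

### B. Shrinkage Structure

Condition on the picks. By the copy property, each of the $n_t-1$ stored bits has mean $\theta$. Hence

$$\mathrm E_\theta[p_t\mid\text{picks}]=\frac{(n_t-1)\theta+\frac12}{n_t}=\Big(1-\frac1{n_t}\Big)\theta+\frac1{2n_t}. \tag{4}$$

Average over the picks, whose law does not involve $\theta$. This proves (b). ∎

### C. The Jeffreys and Bayes–Laplace Bounds

Let $N=\infty$ and put $d_t=\mathrm E[1/n_t]=1-a_t$. The size starts at $1$. At each step it doubles with probability $1/n_t$ and otherwise stays fixed.

*Jeffreys.* A doubling adds $n_t$, so the expected increase per step is exactly $1$. Thus $\mathrm E[n_t]=t+1$, and Jensen's inequality gives

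$$d_t\ \ge\ \frac1{\mathrm E[n_t]}=\frac1{t+1}. \tag{5}$$

For $t\ge2$ the inequality is strict, because $n_t$ takes both values $2$ and $2^t$ with positive probability.

*Bayes–Laplace.* Here we shorten the argument of [2, Supp., Sec. D.3]. A doubling lowers $1/n_t$ by $1/(2n_t)$. So $d_t$ is strictly decreasing, and

$$d_t-d_{t+1}=\tfrac12\mathrm E[n_t^{-2}]\ \ge\ \tfrac12d_t^2\ >\ \tfrac12d_td_{t+1}. \tag{6}$$

Dividing by $d_td_{t+1}$ gives $1/d_{t+1}-1/d_t>\frac12$. Since $d_0=1$, we obtain $d_t<2/(t+2)$ for $t\ge1$, with equality at $t=0$. This proves (c) and completes the proof of Theorem 1. ∎

**Remark 1 (Why Jeffreys appears).** Expression (4) is the expected Jeffreys estimate from a sample of size $n_t-1$. This random sample size has mean $t$. The Jeffreys coefficient is concave in the sample size, so the randomness can only lower it.

### D. Finite Width

The capped size has the law of $\min(n_t,N)$, where $n_t$ is the uncapped size. The quantity $1-1/\min(n_t,N)$ is the minimum of $1-1/n_t$ and $1-1/N$, so it is at least their product. By (2) and (3), the capped coefficient $a_t^{(N)}$ satisfies

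$$\Big(1-\frac1N\Big)\frac{t}{t+2}\ \le\ a_t^{(N)}\ \le\ \min\Big\{\frac t{t+1},\ 1-\frac1N\Big\}.$$

The Jeffreys bound therefore holds at every width. The unmodified Bayes–Laplace bound fails at finite width once $t>2N-2$.

## V. Conclusion

The Brain-CA Estimator counts the ones in a window whose layout is independent of the data. That fact replaces the depth-resolved moment induction of [2, Supp., App. C]. The window's mean size then replaces the whole proof in [2, Supp., App. E]: the log-convexity and monotonicity lemmas, both machine verifications, and the tail estimate. The sandwich theorem needs only linearity of expectation and Jensen's inequality.

**Limitations.** The simplification lies in linearity and the Jeffreys bound. The tracking law and the Bayes–Laplace bound already had short proofs. We bypass, and do not prove, the stronger auxiliary inequality [2, Supp., Eq. (66)]. We assume i.i.d. observations and ideal random bits, and we do not address the hardware or simulation results of [2].

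## Appendix: The Convergence Rate

Theorem 19 of [2, Supp.] asserts that $t(1-a_t)\to1/\ln2$. Its derivation identifies a periodic term but drops it when passing to coefficients. That term survives. Such oscillations, and the products used below, are classical for the Morris counter [3], [6, Sec. 4]. We give a direct derivation.

**Theorem 2 (Corrected rate).** *In the setting of Theorem 1(c), as $t\to\infty$,*

$$t(1-a_t)=\Phi(\log_2t)+O(1/t),\qquad \Phi(z)=\sum_{k\in\mathbb Z}2^{z-k}e^{-2^{z-k}}. \tag{7}$$

*The function $\Phi$ is continuous, $1$-periodic, and nonconstant. Its mean is $1/\ln2$, and $|\Phi(z)\ln2-1|<10^{-5}$ for all $z$. In particular, $t(1-a_t)$ has no limit.*

*Proof. Step 1: Exact formula.* For $k\ge-1$ let $R_k=\prod_{i>k}(1-2^{-i})$. Then $R_{-1}=0$, and $1-2^{-k}\le R_k\le1$. The weights

$$q_k=2^{-k}R_k=R_k-R_{k-1},\qquad k\ge0,$$

therefore sum to $1$. Let $U$ equal $2^{-k}$ with probability $q_k$. We claim, with $0^0=1$, that

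$$d_t=\mathrm E[(1-U)^t]=\sum_{k\ge0}2^{-k}R_k(1-2^{-k})^t. \tag{8}$$

For $k\ge1$ we have $(1-2^{-k})q_k=q_{k-1}/2$. Shifting the index gives $\mathrm E[(1-U)U^{r-1}]=2^{-r}\mathrm E[U^{r-1}]$ for $r\ge1$. Hence $\mathrm E[U^r]=\prod_{i=1}^r(1-2^{-i})$.

Let $\Delta$ be the forward difference in $t$. The doubling rule gives

$$\Delta\,\mathrm E[n_t^{-r}]=-(1-2^{-r})\,\mathrm E[n_t^{-r-1}].$$

Iterating and using $n_0=1$, we get $\Delta^rd_0=(-1)^r\prod_{i=1}^r(1-2^{-i})=\mathrm E[(-U)^r]$. The sequences $d_t$ and $\mathrm E[(1-U)^t]$ thus have the same differences of every order at $t=0$. This proves (8).

*Step 2: Exponential approximation.* Let $t\ge1$, $u=2^{-k}$, and $v=tu$. For $k\ge0$, the bounds $(1-u^2)e^{-u}\le1-u\le e^{-u}$ give

$$e^{-v}\ \ge\ R_k(1-u)^t\ \ge\ (1-u)(1-u^2)^te^{-v}\ \ge\ (1-u-tu^2)e^{-v}.$$

So $t$ times the $k$th term of (8) differs from $ve^{-v}$ by at most $(v^2+v^3)e^{-v}/t$. For $k<0$ we have $v>t$, and $ve^{-v}$ itself obeys this bound. Therefore

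$$|td_t-\Phi(\log_2t)|\le\frac1t\sum_{k\in\mathbb Z}\big[(t2^{-k})^2+(t2^{-k})^3\big]e^{-t2^{-k}}.$$

This series and the one defining $\Phi$ converge locally uniformly in $z=\log_2t\in\mathbb R$, and both are invariant under $z\mapsto z+1$. Both are thus continuous and bounded, which proves (7).

*Step 3: The oscillation.* Unfolding the sum and substituting $v=2^z$ gives the Fourier coefficients

$$c_\ell=\int_0^1\Phi(z)e^{-2\pi i\ell z}\,dz=\frac1{\ln2}\int_0^\infty e^{-v}v^{-2\pi i\ell/\ln2}\,dv=\frac{\Gamma(1-2\pi i\ell/\ln2)}{\ln2}.$$

In particular $c_0=1/\ln2$. The standard identity $|\Gamma(1+iy)|^2=\pi y/\sinh(\pi y)$, for real $y\ne0$, gives

$$|c_\ell|\ln2=\sqrt{\frac{\kappa\ell}{\sinh(\kappa\ell)}}\quad(\ell\ne0),\qquad \kappa=\frac{2\pi^2}{\ln2}=28.477\ldots$$

These numbers are nonzero, so $\Phi$ is nonconstant. The value at $\ell=\pm1$ is below $4.95\times10^{-6}$, and the values with $|\ell|\ge2$ sum to less than $10^{-10}$. The Fourier series therefore converges absolutely to $\Phi$, and $|\Phi\ln2-1|<10^{-5}$.

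Finally, for each $z$, equation (7) shows that $td_t\to\Phi(z)$ along $t=\lfloor2^{z+k}\rfloor$ as $k\to\infty$. Since $\Phi$ is nonconstant, there is no limit. ∎

**Remark 2 (Interpolation ratio).** By (7), the ratio $r_t=\big(\frac t{t+1}-a_t\big)/\big(a_t-\frac t{t+2}\big)$ equals $(\Phi-1)/(2-\Phi)+O(1/t)$, with $\Phi$ evaluated at $\log_2t$. It oscillates slightly about $(1-\ln2)/(2\ln2-1)$, the value given as its limit in [2, Supp., Corollary 20].
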